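# The Pontryagin maximum principle for generalized functions without growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Pontryagin maximum principle, in Fritz John form, for $L^1$-local minimizers of control problems whose data, states and controls are generalized smooth functions. Endpoint constraints and pure state constraints are allowed. The data need only be defined in a tube around the optimal trajectory. No growth condition is imposed on them, so the Cauchy problem may be ill posed. The control set is an arbitrary nonempty internal set. The Hamiltonian is minimized over all of it when it is path connected, and in general over any prescribed countable union of functionally compact subsets of the path component of the optimal control. Examples show that neither of these restrictions can be dropped. For problems with a free endpoint and no state constraints, we characterize the linearizations that guarantee normality: they are those whose forward transition matrix is moderate. We close with a pendulum controlled across two media and a navigation problem with discontinuous coefficients.

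**Contents.** 1. Introduction: optimal control of singular systems. 2. Basic notions. 3. Optimal control problems. 4. Examples and applications. 5. Conclusions.

## 1. Introduction: optimal control of singular systems

When a controlled body crosses the interface between two media, its equation of motion contains a Heaviside function of the state. The adjoint equation then contains a Dirac delta, composed with the trajectory and multiplied by the costate. These operations are not available for distributions. They are available for *generalized smooth functions* (GSF) [8], which include the distributions, are closed under composition and take values in a ring with infinitesimal and infinite numbers.

The calculus of variations was developed for Colombeau algebras by Konjik, Kunzinger and Oberguggenberger [13], and for GSF by Lecke, Luperi Baglini and Giordano [15]. Applications are collected in [2]. Optimal control for GSF was started by Frederico, Giordano, Bryzgalov and Lazo [7], whose *weak* maximum principle is, to our knowledge, the strongest result available in this setting. It gives the stationarity condition $\partial_u\mathcal H=0$ for an interior optimal control, with a free endpoint and no state constraints.

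That theorem rests on a control-to-state map obtained by contraction. If $L_K$ is the Lipschitz constant of the dynamics and $[a,b]$ is the time interval, it assumes that $((b-a)L_K)^n\to0$ in the sharp topology. This forces $(b-a)L_K$ to be infinitesimal (compare [11]), so it excludes even $\dot q=q+u$ on $[0,1]$. The usual well-posedness theory for Colombeau ODE [6, 14] relies on logarithmic bounds for the derivatives of the vector field, which a jump in the state variable violates. One can enlarge the scale of admissible growth [9], but this changes the class of competitors and hence the optimization problem.

The aim of this paper is to prove the full maximum principle with no assumption of this kind.

- Thm. 8 gives multipliers and the pointwise minimum condition for $L^1$-local minimizers, with endpoint and state constraints. It requires only that the data be GSF in a tube around the optimal trajectory and that the control set be internal. The minimum is over the whole control set when this set is path connected.
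- Cor. 10 treats free end times. Cor. 11 removes the growth conditions from the weak principle, in Fritz John form. Both concern problems without state constraints.
- Thm. 12 gives the exact condition on the linearized dynamics under which free endpoint problems are always normal. With Cor. 11, it recovers the theorem of [7].

The classical principle [18, 5, 21] cannot be applied to representatives. A representative of a minimizer satisfies the constraints only up to negligible errors, and it competes only with smooth controls whose derivatives are all moderate. Moreover, without growth conditions the flow can amplify a negligible error into a non-moderate one. We therefore never solve the state equation on the whole interval. We solve it on a moderate number of short intervals and treat the matching conditions as constraints. This gives approximate multipliers whose errors have polynomial bounds, and they become exact in the quotient ring.

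Several ingredients are classical. The splitting is the multiple shooting device of numerical optimal control [1]. For the reduction to finite dimension by packets of needles see [4], for chattering packets [20], and for smoothed needles [3]. Multiplier rules based on fixed point theorems appear in Halkin [10], and approximate multipliers in optimal control are studied, for example, in [16]. The diagonal arguments are instances of the saturation principle of [17]. What we add is a construction whose estimates involve no Grönwall exponential, together with a uniformity lemma for paths in internal sets.

Sec. 2 contains the preliminaries, Sec. 3 the maximum principle and its consequences, and Sec. 4 the applications and counterexamples. Besides standard calculus, we use only the facts quoted in Sec. 2.1.

## 2. Basic notions

### 2.1. Generalized numbers and generalized smooth functions

For the following material see [8] and [7, Sec. 2]. Fix a net $\rho_\varepsilon\in(0,1]$, $\varepsilon\in(0,1]$, with $\rho_\varepsilon\to0$ as $\varepsilon\to0$. A net $(x_\varepsilon)$ is *moderate* if, for some $N$, we have $|x_\varepsilon|\le\rho_\varepsilon^{-N}$ for small $\varepsilon$. It is *negligible* if, for every $N$, we have $|x_\varepsilon|\le\rho_\varepsilon^{N}$ for small $\varepsilon$. The ring $\widetilde{\mathbb R}$ consists of moderate nets modulo negligible ones, and $d\rho:=[\rho_\varepsilon]$.

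We write $x\ge0$ if $x$ has a nonnegative representative, and $x>0$ if $x$ is also invertible. The latter is equivalent to $x\ge d\rho^N$ for some $N$. The balls with radii $>0$ generate the *sharp topology*.

For $A_\varepsilon\subseteq\mathbb R^n$, the *internal set* $[A_\varepsilon]$ consists of the points having a representative with $x_\varepsilon\in A_\varepsilon$ for small $\varepsilon$. Equivalently, $d(x_\varepsilon,A_\varepsilon)$ is negligible. The net $(A_\varepsilon)$ is *sharply bounded* if $\sup_{A_\varepsilon}|x|$ is moderate. A sharply bounded net of compact sets generates a *functionally compact* set. Every internal set is a countable union of functionally compact sets, as one sees by intersecting $\overline{A_\varepsilon}$ with the closed balls of radii $\rho_\varepsilon^{-N}$.

A map $f:X\to Y$, with $X\subseteq\widetilde{\mathbb R}^n$ and $Y\subseteq\widetilde{\mathbb R}^d$, is a *GSF* if there is a net $f_\varepsilon\in C^\infty(\mathbb R^n,\mathbb R^d)$ with the following property. For every representative $(x_\varepsilon)$ of every $x\in X$, we have $f(x)=[f_\varepsilon(x_\varepsilon)]$, and each partial derivative of $f_\varepsilon$ at $x_\varepsilon$ is moderate.

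GSF are sharply continuous and closed under composition. Their derivatives and integrals are computed on representatives, and their derivatives vanish at interior minima.

For $a<b$ in $\widetilde{\mathbb R}$, let $T_\varepsilon$ be the real interval $[a_\varepsilon,b_\varepsilon]$, so that $[a,b]=[T_\varepsilon]$. The sharp interior of $[a,b]$ is dense in it. We put
$$\|f\|_j:=\Big[\max_{i\le j}\max_{T_\varepsilon}|f_\varepsilon^{(i)}|\Big],\qquad \int_a^b|f|:=\Big[\int_{T_\varepsilon}|f_\varepsilon|\Big].$$

We use two classical theorems.

- *Seeley* [19]: for a closed Euclidean ball $B\subset\mathbb R^n$, there is a linear extension operator $C^\infty(B)\to C^\infty(\mathbb R^n)$ that is bounded in every $C^j$ norm.
- *Kakutani* [12]: a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.

Throughout, $\vartheta\in C^\infty(\mathbb R)$ is nondecreasing, equal to $0$ on $(-\infty,1/3]$ and equal to $1$ on $[2/3,\infty)$.

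### 2.2. Uniform estimates

**Lemma 1.** (i) *Let $(A_\varepsilon)$ be a sharply bounded net of nonempty sets, and let $(f_\varepsilon)$ define a GSF $f$ on a set containing $[A_\varepsilon]$. Then each partial derivative of $f_\varepsilon$ has a moderate supremum on $A_\varepsilon$. If $f([A_\varepsilon])\subseteq[K_\varepsilon]$, then $\sup_{x\in A_\varepsilon}d(f_\varepsilon(x),K_\varepsilon)$ is negligible.*

(ii) *A net $f_\varepsilon\in C^\infty(T_\varepsilon)$ whose derivatives of every order have moderate suprema defines a GSF on $[a,b]$.*

*Proof.* For (i), evaluate at points $x_\varepsilon\in A_\varepsilon$ where the quantity in question is at least half its supremum. For (ii), rescale to a fixed interval and apply Seeley's theorem. ∎

**Lemma 2.** *If each of the properties $\mathcal P_0,\mathcal P_1,\dots$ holds for small $\varepsilon$, then there is a net $j(\varepsilon)\to\infty$ such that $\mathcal P_{j(\varepsilon)}$ holds at $\varepsilon$ for small $\varepsilon$.*

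*Proof.* Choose $\varepsilon_j$ strictly decreasing to $0$ such that $\mathcal P_j$ holds on $(0,\varepsilon_j]$. Put $j(\varepsilon):=j$ on $(\varepsilon_{j+1},\varepsilon_j]$. ∎

An approximate solution of a linear ODE need not be close to an exact solution of the representative equation. Nevertheless, it represents a GSF.

**Lemma 3.** *Let $B$ and $f$ be matrix and vector valued GSF on $[a,b]$. Let $p_\varepsilon$ be Lipschitz functions on $T_\varepsilon$ with moderate supremum, and assume that*
$$z_\varepsilon:=\int_{T_\varepsilon}|\dot p_\varepsilon-B_\varepsilon p_\varepsilon-f_\varepsilon|$$
*is negligible. Then $p_\varepsilon$ differs by a uniformly negligible net from a net defining a GSF solution of $\dot p=Bp+f$.*

*Proof.* We omit $\varepsilon$. Divide $T$ into intervals $[s_i,s_{i+1}]$ of equal length $h$, with $1/h$ moderate and $h\max|B|\le1$. Let $P_i$ be the exact solution with $P_i(s_i)=p(s_i)$. By Grönwall's inequality, $|P_i-p|\le3z$ on the intervals adjacent to $s_i$. By the equation, the derivatives of $P_i$ of each order are moderate there, uniformly in $i$.

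On $[s_i,s_{i+1}]$ put $P:=(1-\chi_i)P_i+\chi_iP_{i+1}$, where $\chi_i(t):=\vartheta((t-s_i)/h)$. Then $P$ is smooth, has moderate derivatives and satisfies $|P-p|\le3z$. Moreover, $\dot P-BP-f=\dot\chi_i(P_{i+1}-P_i)$ is uniformly negligible. Lem. 1(ii) concludes the proof. ∎

### 2.3. Paths in internal sets

A GSF control cannot jump, so the values available to a needle variation depend on the paths in the control set.

**Definition 4.** Let $K=[K_\varepsilon]\subseteq\widetilde{\mathbb R}^l$ and $k_0\in K$. The *path component* $C(K,k_0)$ is the set of points $\gamma(1)$, where $\gamma:[0,1]\to K$ is a GSF with $\gamma(0)=k_0$. We call $K$ *path connected* if $C(K,k_0)=K$ for all $k_0\in K$.

Convex internal sets are path connected, and so are internal sets that are GSF images of convex sets. Examples are boxes, balls, $\widetilde{\mathbb R}^l$ and the circle $[S^1]$.

In Def. 4 the bounds on $\gamma$ may depend on its endpoint. On functionally compact sets they can be made uniform.

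**Lemma 5.** *Let $(D_\varepsilon)$ be a sharply bounded net of nonempty sets with $[D_\varepsilon]\subseteq C(K,k_0)$, and let $k_0=[k_{0\varepsilon}]$. For small $\varepsilon$ and all $x\in D_\varepsilon$, there are smooth paths $\gamma_{\varepsilon,x}:[0,1]\to\mathbb R^l$ from $k_{0\varepsilon}$ to $x$ such that*
$$\sup_{x,s}|\gamma_{\varepsilon,x}^{(i)}(s)|\ \text{ is moderate for each }i,\qquad \sup_{x,s}d(\gamma_{\varepsilon,x}(s),K_\varepsilon)\ \text{ is negligible}.$$

*Proof.* Let $\sigma=(N_0,\dots,N_j)$ be a finite sequence of natural numbers. Call $x$ *$\sigma$-accessible at $\varepsilon$* if there is a smooth path $\gamma$ from $k_{0\varepsilon}$ to $x$ such that, on $[0,1]$,
$$|\gamma^{(i)}|\le\rho_\varepsilon^{-N_i}\quad(i\le j),\qquad d(\gamma,K_\varepsilon)\le\rho_\varepsilon^j.$$
Call $\sigma$ *bad* if, for arbitrarily small $\varepsilon$, some point of $D_\varepsilon$ is not $\sigma$-accessible at $\varepsilon$.

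There are at most countably many bad sequences. If there are any, list them as $\sigma_1,\sigma_2,\dots$, each occurring infinitely often. Choose $\varepsilon_n$ strictly decreasing to $0$, and points $x_{\varepsilon_n}\in D_{\varepsilon_n}$ that are not $\sigma_n$-accessible at $\varepsilon_n$. For all remaining $\varepsilon$, choose $x_\varepsilon\in D_\varepsilon$ arbitrarily.

The point $[x_\varepsilon]$ is joined to $k_0$ by a GSF path in $K$. After adding a negligible affine function, its defining net joins $k_{0\varepsilon}$ to $x_\varepsilon$ exactly. By Lem. 1, there is an infinite sequence $(N_i)$ such that, for each $j$, the point $x_\varepsilon$ is $(N_0,\dots,N_j)$-accessible at all small $\varepsilon$. By the choice of $(x_\varepsilon)$, none of these initial segments is bad.

Lem. 2 now gives $j(\varepsilon)\to\infty$ such that every point of $D_\varepsilon$ is $(N_0,\dots,N_{j(\varepsilon)})$-accessible at $\varepsilon$. The corresponding paths have the required properties. ∎

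## 3. Optimal control problems

Let $a<b$, let $\Omega\subseteq\widetilde{\mathbb R}^d$, and let $K=[K_\varepsilon]\subseteq\widetilde{\mathbb R}^l$ be a nonempty internal set. The data are the following GSF:

- $L$ and $\varphi$, defined on $[a,b]\times\Omega\times K$, with values in $\widetilde{\mathbb R}$ and $\widetilde{\mathbb R}^d$;
- finitely many scalar functions $\psi_j$ on $\Omega\times\Omega$, indexed by $j\in\{0\}\cup\mathcal I\cup\mathcal E$;
- finitely many scalar functions $g_\alpha$ on $[a,b]\times\Omega$.

We minimize
$$I[q,u]:=\psi_0(q(a),q(b))+\int_a^bL(t,q(t),u(t))\,dt$$
over the *admissible processes*. These are the pairs of GSF $q:[a,b]\to\Omega$, $u:[a,b]\to K$ such that
$$\begin{gathered}\dot q(t)=\varphi(t,q(t),u(t)),\qquad g_\alpha(t,q(t))\le0\qquad\forall t\in[a,b],\ \forall\alpha,\\ \psi_j(q(a),q(b))\le0\quad(j\in\mathcal I),\qquad\psi_j(q(a),q(b))=0\quad(j\in\mathcal E).\end{gathered}$$
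A given control may have no trajectory, or several with the same initial value.

We always include the redundant conditions $g_\alpha(a,q(a))\le0$ and $g_\alpha(b,q(b))\le0$ among the endpoint inequalities. Their multipliers play the role of the endpoint atoms of the classical theory.

**Definition 6.** An admissible process $(q,u)$ is an *$L^1$-local minimizer* if there is $R>0$ in $\widetilde{\mathbb R}$ such that:

(i) $\Omega$ contains the closed ball $\overline{B_R(q(t))}$ for every $t\in[a,b]$;

(ii) $I[\tilde q,\tilde u]\ge I[q,u]$ for every admissible process with $\|\tilde q-q\|_0+\int_a^b|\tilde u-u|\le R$.

It is a *weak local minimizer* if the same holds with $\int_a^b|\tilde u-u|$ replaced by $\|\tilde u-u\|_j$, for some $j\in\mathbb N$.

Following the sign convention of [7], we minimize the Hamiltonian. We put
$$\mathcal H(t,q,k,p):=\lambda_0L(t,q,k)+p\cdot\varphi(t,q,k),\qquad\Psi:=\sum_j\lambda_j\psi_j.$$

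With state constraints the costate can jump, even as a function of generalized time (Ex. 17). We therefore represent it by a net of Lipschitz functions $p_\varepsilon:T_\varepsilon\to\mathbb R^d$. The multipliers of the state constraints are nets of step functions $\mu_{\alpha\varepsilon}\ge0$. No bound on $\dot p_\varepsilon$ or $\mu_{\alpha\varepsilon}$ in the sup norm is required.

Norms and integrals involving these nets are computed for each $\varepsilon$ and then projected to $\widetilde{\mathbb R}$. A *value of $p$ at $t$* is any point $[p_\varepsilon(t_\varepsilon)]$ with $t_\varepsilon\in T_\varepsilon$ and $[t_\varepsilon]=t$. We put $p(a):=[p_\varepsilon(a_\varepsilon)]$ and $p(b):=[p_\varepsilon(b_\varepsilon)]$.

### 3.1. Pontryagin Maximum Principle

We need a multiplier rule over the reals in which the error is explicit.

**Lemma 7.** *Let $Z\subset\mathbb R^n$ be nonempty, compact and convex, and let $C\subseteq\mathbb R^{n'}$ be a closed convex cone. Let $F:Z\to\mathbb R^{n'}$ be continuous and $\Lambda:\mathbb R^n\to\mathbb R^{n'}$ linear. If $F(Z)\cap C=\emptyset$, then there are $z_0\in Z$ and $y\ne0$ such that $y\cdot c\le0$ for all $c\in C$ and*
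$$y\cdot\Lambda z\ge y\cdot(\Lambda z_0-F(z_0))\qquad\forall z\in Z.$$

*Proof.* The correspondence $z_0\mapsto\{z\in Z:F(z_0)+\Lambda(z-z_0)\in C\}$ has closed graph, convex values and no fixed point. By Kakutani's theorem, its value at some $z_0$ is empty. Now strictly separate the compact convex set $F(z_0)+\Lambda(Z-z_0)$ from $C$. ∎

**Theorem 8 (Pontryagin Maximum Principle).** *Let $(q,u)$ be an $L^1$-local minimizer. Let $D\subseteq C(K,u(a))$ be a countable union of functionally compact sets; if $K$ is path connected, one may take $D=K$. Then there are $\lambda_j\in\widetilde{\mathbb R}$ and nets $p$, $\mu_\alpha$ as above with the following properties.*

(i) *Signs and slackness. We have $\lambda_j\ge0$ for $j\in\{0\}\cup\mathcal I$, and*
$$\lambda_j\psi_j(q(a),q(b))=0\quad(j\in\mathcal I),\qquad\int_a^bg_\alpha(\cdot,q)\,\mu_\alpha=0\quad\forall\alpha.$$

(ii) *Nontriviality.*
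$$\sum_j|\lambda_j|+\|p\|_0+\sum_\alpha\int_a^b\mu_\alpha=1.$$

(iii) *Adjoint equation and transversality.*
$$\int_a^b\Big|\dot p+\partial_q\mathcal H(\cdot,q,u,p)+\sum_\alpha\mu_\alpha\partial_qg_\alpha(\cdot,q)\Big|=0,$$
$$p(a)=-\partial_1\Psi(q(a),q(b)),\qquad p(b)=\partial_2\Psi(q(a),q(b)).$$

(iv) *Minimum condition. For every $t\in[a,b]$ and every value $\pi$ of $p$ at $t$,*
$$\mathcal H(t,q(t),u(t),\pi)\le\mathcal H(t,q(t),k,\pi)\qquad\forall k\in D.$$

*On every subinterval $[a',b']$, $a'<b'$, where $g_\alpha(t,q(t))<0$ for all $t$ and $\alpha$, the costate is a single valued GSF and $\dot p=-\partial_q\mathcal H(\cdot,q,u,p)$ pointwise. Without state constraints, this holds on all of $[a,b]$.*

*Proof.* **Step 1: reduction and notation.** Add a state $x_0$ with $\dot x_0=L$ and free endpoints, and use the cost $\psi_0+x_0(b)-x_0(a)-I[q,u]$. Local minimality is preserved. If the theorem holds for this problem, then by (iii) the new component of the costate equals $\lambda_0$ up to a uniformly negligible net. Deleting it leaves a sum at least $1/2$ in (ii), and we can renormalize. Hence we may assume that $L=0$ and $\psi_0(q(a),q(b))=0$.

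Write $D=\bigcup_{\kappa\ge1}[D^\kappa_\varepsilon]$, with sharply bounded nets of nonempty sets. (If $D$ is empty, replace it by $\{u(a)\}$.) Until Step 6, fix $\kappa$ and put $D_\varepsilon:=D^1_\varepsilon\cup\dots\cup D_\varepsilon^\kappa$.

Lem. 5, applied to each of these $\kappa$ nets, gives paths $\gamma_{\varepsilon,x}$ from $u_\varepsilon(a_\varepsilon)$ to all $x\in D_\varepsilon$. Let $U_\varepsilon$ be the union of their images and of $u_\varepsilon(T_\varepsilon)$. This net is sharply bounded and $[U_\varepsilon]\subseteq K$.

From now on we work with representatives and omit $\varepsilon$. Put
$$\begin{gathered}e:=(q(a),q(b)),\qquad A(t):=\partial_q\varphi(t,q(t),u(t)),\\ \Delta(t,x):=\varphi(t,q(t),x)-\varphi(t,q(t),u(t)),\\ \bar g_\alpha(t):=g_\alpha(t,q(t)),\qquad G_\alpha(t):=\partial_qg_\alpha(t,q(t)).\end{gathered}$$

Let $m$ be a large integer and $\delta:=\rho^m$. The notation $X=O(Y)$ means that $|X|\le\rho^{-N}Y$ for small $\varepsilon$, **with $N$ independent of $m$**. The threshold for $\varepsilon$ may depend on $m$. Both are uniform in times, indices and the parameter $z$ introduced below. Only finitely many exponents $N$ occur in these estimates, and $m$ is large compared with them.

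By Lem. 1, each partial derivative of the data is $O(1)$ for $t\in T$, $|y-q(t)|\le R$ and control values in $U$. The quantities $b-a$, $(b-a)^{-1}$, $R^{-1}$, $\dot q$ and $\dot u$ are also $O(1)$. Thus $A$, $G_\alpha$, $\bar g_\alpha$ and $\Delta(\cdot,x)$, $x\in U$, have Lipschitz constants $O(1)$.

Again by Lem. 1, the following are uniformly negligible: $\dot q-\varphi(\cdot,q,u)$, the positive parts of $\bar g_\alpha$ and of $\psi_j(e)$ for $j\in\mathcal I$, and $\psi_j(e)$ for $j\in\{0\}\cup\mathcal E$.

**Step 2: smooth needles.** Put
$$n:=\lceil(b-a)/\delta^2\rceil,\qquad h:=(b-a)/n,\qquad\tau_i:=a+ih,\qquad T_i:=[\tau_i,\tau_{i+1}].$$
Then $\delta^2/2\le h\le\delta^2$, $nh=O(1)$ and $1/n=O(h)$.

The sets $\Delta(\tau_i,D_\varepsilon)\subset\mathbb R^d$ lie in a ball of moderate radius. Hence there are a moderate integer $J$ and points $x_{i1},\dots,x_{iJ}\in D_\varepsilon$ such that the vectors $\Delta_{ij}:=\Delta(\tau_i,x_{ij})$ are $\delta$-dense in $\Delta(\tau_i,D_\varepsilon)$. Put
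$$r:=h^2/J,\qquad\ell:=h/(nJ),\qquad\eta:=r^2\ell.$$
For fixed $m$, these numbers have moderate reciprocals.

Let $Z$ be the compact convex set of all $z=(\xi,w)$ with
$$\xi_0,\dots,\xi_n\in\mathbb R^d,\quad|\xi_i|\le r,\qquad w_{ij}\ge0\quad(0\le i<n,\ 1\le j\le J),\quad\sum_{i,j}w_{ij}\le r.$$
Write $|w_i|:=\sum_jw_{ij}$ and $V_i(w):=\sum_jw_{ij}\Delta_{ij}$.

For $x\in D_\varepsilon$, define
$$\Gamma_x(t,\sigma):=\begin{cases}u\big(t+\vartheta(2\sigma)(a-t)\big),&0\le\sigma\le1/2,\\ \gamma_x(\vartheta(2\sigma-1)),&1/2\le\sigma\le1.\end{cases}$$
Both expressions equal $u(a)$ near $\sigma=1/2$. So $\Gamma_x$ is smooth, takes values in $U$, and joins $u(t)$ to $x$.

Divide each $T_i$ into $n$ equal *cycles*, and each cycle into $J$ *slots* of length $\ell$. On the $j$-th slot $[s,s+\ell]$ of each cycle of $T_i$, put
$$u^w(t):=\Gamma_{x_{ij}}(t,\chi(t)),\qquad\chi(t):=\vartheta\Big(\frac{t-s}{\eta}\Big)-\vartheta\Big(\frac{t-s-\eta-w_{ij}/n}{\eta}\Big).$$
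Since $w_{ij}/n+2\eta\le(h+2r^2)\ell<\ell$, the function $\chi$ vanishes near both ends of the slot. Within the slot, $u^w=x_{ij}$ on an interval of length $w_{ij}/n$. Apart from this interval and two transition intervals of length $\eta$, we have $u^w=u$.

Thus $u^w$ is smooth on $T$, takes values in $U$ and depends continuously on $w$ in the sup norm. For fixed $m$, its derivatives of each order are moderate, uniformly in $w$. In $T_i$, the transition intervals have total length $2hr^2$, so
$$\operatorname{meas}\{t\in T_i:u^w(t)\ne u(t)\}\le|w_i|+2hr^2.\tag{3.1}$$

**Step 3: shooting on short intervals.** Let $y_i$ solve
$$\dot y_i=\varphi(t,y_i,u^w),\qquad y_i(\tau_i)=q(\tau_i)+\xi_i,$$
and put $\zeta_i:=y_i-q$. As long as $|\zeta_i|\le R$, we have $\dot\zeta_i=O(1)$. Since $r+O(h)<R$, the solution exists on all of $T_i$ and stays in the tube. It depends continuously on $z$.

We have $\zeta_i(t)=\xi_i+X(t)+Y(t)+O(hr^2)$, where
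$$X(t):=\int_{\tau_i}^t\big(\varphi(s,q+\zeta_i,u^w)-\varphi(s,q,u^w)\big)\,ds,\qquad Y(t):=\int_{\tau_i}^t\Delta(s,u^w)\,ds.$$
Here $X=O(h)\max|\zeta_i|$, and $Y=O(|w_i|+hr^2)$ by (3.1). Absorbing the first term gives
$$\zeta_i=O(r),\qquad X=O(hr),\qquad\zeta_i-\xi_i=O(hr+|w_i|).$$

Where $u^w=u$, the integrand of $X$ therefore equals $A(\tau_i)\xi_i+O(hr+|w_i|)$. On the remaining set, both the integrand and $A(\tau_i)\xi_i$ are $O(r)$. By (3.1) and $r\le h$,
$$X(\tau_{i+1})=hA(\tau_i)\xi_i+O(h^2r+h|w_i|).$$

A complete cycle contributes $\frac1n\big(V_i(w)+O(h|w_i|+hr^2)\big)$ to $Y$. Any part of a cycle contributes $O(r/n)=O(hr)$. With $\theta:=(t-\tau_i)/h$, it follows that $\zeta_i(t)=\xi_i+\theta V_i(w)+O(hr)$, and that
$$\zeta_i(\tau_{i+1})=\xi_i+hA(\tau_i)\xi_i+V_i(w)+O(h^2r+h|w_i|).\tag{3.2}$$
Combining these two estimates,
$$\zeta_i(t)=(1-\theta)\xi_i+\theta\zeta_i(\tau_{i+1})+O(hr)\qquad(t\in T_i).\tag{3.3}$$

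**Step 4: a finite system without solutions.** Call $j\in\{0\}\cup\mathcal I$ *active* if $\psi_j(e)\ge-\delta$; in particular, $j=0$ is active. Call $(\alpha,i)$ *active* if $\bar g_\alpha(\tau_i)\ge-\delta$. Consider the following system for $z\in Z$:
$$\begin{aligned}\zeta_i(\tau_{i+1})-\xi_{i+1}&=0&&(0\le i<n),\\ \psi_j(e+(\xi_0,\xi_n))&=0&&(j\in\mathcal E),\\ d\psi_j(e)(\xi_0,\xi_n)+\delta r&\le0&&(j\text{ active}),\\ G_\alpha(\tau_i)\cdot\xi_i+\delta r&\le0&&((\alpha,i)\text{ active},\ 0<i<n).\end{aligned}\tag{3.4}$$
By our convention on the endpoint inequalities, the third line includes the analogue of the fourth for $i=0$ and $i=n$.

We claim that (3.4) has no solution for small $\varepsilon$. Suppose that it has one for all $\varepsilon$ in a set $S$ accumulating at $0$. For these $\varepsilon$, the pieces $y_i$ join into a smooth solution $y$ of $\dot y=\varphi(t,y,u^w)$ on $T$. This solution satisfies the endpoint equalities exactly.

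For active $j$,
$$\psi_j(y(a),y(b))\le\psi_j(e)-\delta r+O(r^2)\le-\delta r/2.\tag{3.5}$$
For inactive $j$, the left side is at most $-\delta+O(r)\le0$.

Now let $t\in T_i$. If $(\alpha,i)$ or $(\alpha,i+1)$ is inactive, then $g_\alpha(t,y(t))\le-\delta+O(h)\le0$. If both are active, (3.3) gives
$$\begin{aligned}g_\alpha(t,y(t))&=\bar g_\alpha(t)+(1-\theta)G_\alpha(\tau_i)\cdot\xi_i+\theta G_\alpha(\tau_{i+1})\cdot\xi_{i+1}+O(hr)\\&\le\bar g_\alpha(t)-\delta r+O(hr)\le0.\end{aligned}$$

Since $y$ stays in the tube, repeated differentiation of its equation shows that its derivatives of each order are moderate. Use $(y,u^w)$ for $\varepsilon\in S$ and $(q,u)$ for all other $\varepsilon$. By Lem. 1(ii) and $[U_\varepsilon]\subseteq K$, this defines an admissible process.

Its distance from $(q,u)$, in the sense of Def. 6(ii), is $O(r)\le R$. By (3.5) with $j=0$, its cost is at most $-\delta r/2$ on $S$. Since $1/(\delta r)$ is moderate, this contradicts minimality and proves the claim.

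**Step 5: approximate multipliers.** Let $F(z)$ be the vector of left sides in (3.4), and let $C$ be the cone described by its equalities and inequalities. Let $\Lambda z$ have the corresponding components
$$\xi_i+hA(\tau_i)\xi_i+V_i(w)-\xi_{i+1},\qquad d\psi_j(e)(\xi_0,\xi_n),\qquad G_\alpha(\tau_i)\cdot\xi_i.$$
By (3.2), the first $n$ vector components of $F-\Lambda$ have norms whose sum is $O(nh^2r+hr)=O(hr)$. Every other component is $O(\delta r)$.

Lem. 7 gives multipliers $\pi_i\in\mathbb R^d$, $\lambda_j$ and $\nu_{\alpha i}$, which are nonnegative for the inequalities. Set them to zero for inactive indices, and normalize them by
$$\max_i|\pi_i|+\sum_j|\lambda_j|+\sum_{\alpha,i}\nu_{\alpha i}=1.\tag{3.6}$$
The conclusion of Lem. 7 reads
$$\sum_{i=0}^nc_i\cdot\xi_i+\sum_{i,j}w_{ij}\,\pi_i\cdot\Delta_{ij}\ge-O(\delta r)\qquad\forall(\xi,w)\in Z,$$
where
$$\begin{aligned}c_0&:=\pi_0+hA(a)^{\mathsf T}\pi_0+\partial_1\Psi(e),\\ c_i&:=\pi_i-\pi_{i-1}+hA(\tau_i)^{\mathsf T}\pi_i+\sum_\alpha\nu_{\alpha i}G_\alpha(\tau_i)\qquad(0<i<n),\\ c_n&:=\partial_2\Psi(e)-\pi_{n-1}.\end{aligned}$$
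First take $w=0$ and minimize over $\xi$. Then take $\xi=0$ and a single $w_{ij}$ equal to $r$, and use the density of the vectors $\Delta_{ij}$. This gives
$$\sum_{i=0}^n|c_i|=O(\delta),\qquad\pi_i\cdot\Delta(\tau_i,x)\ge-O(\delta)\quad\forall i<n,\ \forall x\in D_\varepsilon.\tag{3.7}$$
In particular, $\sum_i|\pi_i-\pi_{i-1}|=O(1)$.

Let $p$ be continuous and affine on each $T_i$, with $p(\tau_i)=\pi_i$ for $i<n$ and $p(b)=\pi_{n-1}$. Put $\mu_\alpha:=\nu_{\alpha i}/h$ on $(\tau_{i-1},\tau_i)$ for $0<i<n$, and $\mu_\alpha:=0$ elsewhere. Then (3.6) is the normalization (ii).

On $(\tau_{i-1},\tau_i)$, $0<i<n$, we have
$$h\Big(\dot p+A^{\mathsf T}p+\sum_\alpha\mu_\alpha G_\alpha\Big)=c_i+O\Big(h^2+h|\pi_i-\pi_{i-1}|+h\sum_\alpha\nu_{\alpha i}\Big).$$
The last interval contributes $O(h)$ to the integral of the residual. Summing over $i$ and using (3.7), we get
$$\int_T\Big|\dot p+A^{\mathsf T}p+\sum_\alpha\mu_\alpha G_\alpha\Big|=O(\delta).$$

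The bounds on $c_0$ and $c_n$ give transversality with error $O(\delta)$. By the definition of active indices, $\lambda_j\psi_j(e)=O(\delta)$ for $j\in\mathcal I$, and $\int_T|\bar g_\alpha|\mu_\alpha=O(\delta)$.

Finally, each $p(t)$ is a convex combination of vectors $\pi_i$ with $|t-\tau_i|\le h$. Hence (3.7) gives
$$p(t)\cdot\Delta(t,x)\ge-O(\delta)\qquad\forall t\in T,\ \forall x\in D_\varepsilon.$$

**Step 6: exact multipliers.** The exponents hidden in Step 5 do not depend on $m$. For each $\kappa$, we can thus choose $m$ so that, for small $\varepsilon$, all the final errors in Step 5 are at most $\rho_\varepsilon^\kappa$. By Lem. 2, we may use these multipliers with $\kappa=\kappa(\varepsilon)\to\infty$.

The signs and the normalization are preserved, and all errors become negligible. Every $k\in D$ has a representative lying in $D^1_\varepsilon\cup\dots\cup D_\varepsilon^{\kappa(\varepsilon)}$ for small $\varepsilon$. This proves (i)–(iv).

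For the last assertion, suppose that all state constraints are strict on $[a',b']$. Evaluating at maximum points of the representatives gives $\bar g_\alpha\le-\rho^N$ there, for some $N$. The Lipschitz bound extends this estimate, with a larger $N$, to a relative neighborhood in $T$ whose radius is a power of $\rho$. The integral of each $\mu_\alpha$ over that neighborhood is therefore negligible, and Lem. 3 applies. ∎

### 3.2. Du Bois-Reymond condition, free end times and weak minimizers

In this subsection there are no state constraints, so the costates are GSF.

**Corollary 9.** *The multipliers of Thm. 8 can be chosen so that*
$$\frac{d}{dt}\mathcal H(t,q(t),u(t),p(t))=\partial_t\mathcal H(t,q(t),u(t),p(t))\qquad\forall t\in[a,b].$$

*Proof.* The set $u([a,b])=[u_\varepsilon(T_\varepsilon)]$ is functionally compact and contained in $C(K,u(a))$, so we may add it to $D$. Then $s\mapsto\mathcal H(t,q(t),u(s),p(t))$ has a minimum at $s=t$. For interior $t$, its derivative there vanishes. The terms of the chain rule containing $\dot q$ and $\dot p$ cancel by the state and adjoint equations. Continuity extends the identity to all $t$. ∎

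Since no growth condition is involved, time can be treated as a state even when the data are singular in $t$.

**Corollary 10.** *Suppose that the data are defined for times in $[a-R,b+R]$, where $R>0$, and that the $\psi_j$ also depend on the two end times. Let $(q,u)$, defined on $[a,b]$, satisfy Def. 6(i) and minimize the cost among the admissible processes on all subintervals $[a',b']$, $a'<b'$. Then the conclusions of Thm. 8 and Cor. 9 hold, together with*
$$\mathcal H|_{t=a}=\partial_a\Psi,\qquad\mathcal H|_{t=b}=-\partial_b\Psi.$$

*Proof.* Rescale time to $[0,1]$. Use the states $(q,t,\ell)$ with $\ell>0$, the running cost $\ell L$, and the equations
$$q'=\ell\varphi,\qquad t'=\ell,\qquad\ell'=0.$$
Apply Thm. 8 and Cor. 9. The new Hamiltonian $\ell(\mathcal H+p_t)$ is autonomous, and hence constant along the process.

We have $p_\ell'=-(\mathcal H+p_t)$ and $p_\ell(0)=p_\ell(1)=0$. It follows that $p_\ell=0$ and $p_t=-\mathcal H$. The equation and the transversality conditions for $p_t$ give the stated identities.

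Finally, $\|p_t\|_0\le M(\lambda_0+\|p\|_0)$ for some $M\in\widetilde{\mathbb R}$. Hence $\sum_j|\lambda_j|+\|p\|_0$ is invertible, and we can renormalize. ∎

**Corollary 11 (Weak Maximum Principle).** *Let $(q,u)$ be a weak local minimizer. Assume that, for some $R>0$, we have $\overline{B_R(u(t))}\subseteq K$ for all $t$. Then there are multipliers satisfying (i)–(iii) of Thm. 8 and*
$$\partial_u\mathcal H(t,q(t),u(t),p(t))=0\qquad\forall t\in[a,b].$$

*Proof.* Let $j$ be as in Def. 6. Add states $z_0,\dots,z_j\in\widetilde{\mathbb R}^l$ with free endpoints and $|z_0|\le R$. Replace the control in $L$ and $\varphi$ by $u(t)+z_0$, and impose
$$\dot z_i=z_{i+1}\quad(i<j),\qquad\dot z_j=v,$$
where the new control $v$ takes values in the closed unit ball. The process with state $(q,0)$ and control $0$ is an $L^1$-local minimizer of this problem.

Let $P_i$ be the costate of $z_i$ given by Thm. 8. The minimum condition gives $P_j=0$. The equations $\dot P_i=-P_{i-1}$, $i\ge1$, then give $P_0=\dots=P_j=0$. Therefore $\partial_u\mathcal H=-\dot P_0=0$, and the normalization is unaffected. ∎

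### 3.3. Normality

A *free endpoint problem* has no state constraints, and its only endpoint constraint is $q(a)=q_1$. Classical problems of this type are always normal. For GSF, this depends on the linearized dynamics.

**Theorem 12.** *Let $A$ be a $d\times d$ matrix of GSF on $[a,b]$, and let $\Phi_\varepsilon(s,t)$ be the transition matrix of $\dot x=A_\varepsilon x$ from time $t$ to time $s$. The following are equivalent.*

(i) *The net $\max_{a_\varepsilon\le t\le s\le b_\varepsilon}|\Phi_\varepsilon(s,t)|$ is moderate.*

(ii) *The only GSF solution of $\dot p=-A^{\mathsf T}p$, $p(b)=0$ is $p=0$.*

(iii) *For every free endpoint problem and every $L^1$-local minimizer with $\partial_q\varphi(\cdot,q,u)=A$, there is a GSF $p$ such that, with $\lambda_0=1$,*
$$\dot p=-\partial_q\mathcal H,\qquad p(b)=\partial_2\psi_0,\qquad\mathcal H(t,q(t),u(t),p(t))=\min_{k\in C(K,u(a))}\mathcal H(t,q(t),k,p(t))\quad\forall t.$$

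*Proof.* Assume (i). If $\dot p=-A^{\mathsf T}p-f$, then, up to a negligible net,
$$p_\varepsilon(t)=\Phi_\varepsilon(b_\varepsilon,t)^{\mathsf T}p_\varepsilon(b_\varepsilon)+\int_t^{b_\varepsilon}\Phi_\varepsilon(s,t)^{\mathsf T}f_\varepsilon(s)\,ds.$$
Hence
$$\|p\|_0\le M(|p(b)|+\|f\|_0)\tag{3.8}$$
for some $M\in\widetilde{\mathbb R}$. This proves (ii).

To prove (iii), apply Thm. 8 with $D=\{k\}$, where $k\in C(K,u(a))$. In (3.8) we have $f=\lambda_0\partial_qL$ and $p(b)=\lambda_0\partial_2\psi_0$. The multiplier of the initial condition is $-p(a)-\lambda_0\partial_1\psi_0$. Nontriviality therefore gives $1\le M'\lambda_0$ for some $M'\in\widetilde{\mathbb R}$, so $\lambda_0$ is invertible. After division by $\lambda_0$, the costate is unique by (ii), and so it does not depend on $k$. Since $u(t)\in C(K,u(a))$, this proves (iii).

Next assume (iii), and let $P$ solve the Cauchy problem in (ii). With $K=[-1,1]$, consider
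$$\dot q=Aq+u^2P,\qquad q(a)=0,\qquad I[q,u]=\int_a^bu|P|^2.$$
Every admissible process satisfies $\frac d{dt}(P\cdot q)=u^2|P|^2$, so $\int_a^bu^2|P|^2=0$. By the Cauchy–Schwarz inequality, its cost is zero. Thus $(0,0)$ is a global minimizer. By (iii), the function $k\mapsto k|P(t)|^2+k^2p(t)\cdot P(t)$ has a minimum at $k=0$. Hence $P=0$, which proves (ii).

Finally, suppose that (i) fails. There are $\varepsilon_n$ strictly decreasing to $0$ and $t_n\le s_n$ with $|\Phi_{\varepsilon_n}(s_n,t_n)|\ge\rho_{\varepsilon_n}^{-n}$. Rescaling a suitable solution $\Phi_{\varepsilon_n}(s_n,\cdot)^{\mathsf T}v$, we obtain a solution $P_n$ of $\dot P_n=-A_{\varepsilon_n}^{\mathsf T}P_n$ with
$$\max_{a_{\varepsilon_n}\le t\le s_n}|P_n(t)|=1,\qquad|P_n(s_n)|\le\rho_{\varepsilon_n}^n.$$
Put $p_{\varepsilon_n}(t):=P_n(t)-P_n(s_n)$ for $t\le s_n$ and $p_{\varepsilon_n}(t):=0$ for $t\ge s_n$. For all other $\varepsilon$, put $p_\varepsilon:=0$. The residual of this net in the adjoint equation is negligible. Lem. 3 gives a nonzero GSF solution vanishing at $b$, so (ii) fails. ∎

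**Remark 13.** (i) Let $\omega_\varepsilon$ be the largest eigenvalue of the symmetric part of $A_\varepsilon$. Condition (i) of Thm. 12 holds if $\int_t^s\omega_\varepsilon\le N\log(1/\rho_\varepsilon)$ for all $t\le s$ and small $\varepsilon$. On $[0,1]$, it holds for $A=-1/d\rho$ and fails for $A=1/d\rho$. In the second case, $P(t)=e^{-t/d\rho}$ is a nonzero solution with $P(1)=0$. So the normal form of the principle is false without some growth condition, and $\|p\|_0$ cannot be omitted from the nontriviality condition.

(ii) The hypotheses of [7] imply Thm. 12(i). Estimate (3.8) then makes the multiplier $\lambda_0$ of Cor. 11 invertible, and we recover the weak principle of [7]. In that setting, all trajectories stay in a closed ball around $q_1$. If the optimal one touches its boundary, first extend the data in $q$ by Seeley's theorem. This gives Def. 6(i) without changing the admissible processes.

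## 4. Examples and applications

### 4.1. A pendulum controlled across two media

Add a torque to the pendulum damped by two media of [7, Sec. 5]:
$$\dot\theta=\omega,\qquad\dot\omega=-2\beta(\theta)\omega-c\sin\theta+u,\qquad K=\widetilde{\mathbb R}.$$
Here $\beta$ is an embedded step function, so the linearization contains Dirac deltas of the state. We minimize $\frac12\int_a^bu^2$ between prescribed initial and final states, on an arbitrary interval.

For an $L^1$-local minimizer, Thm. 8 gives
$$p_2=-\lambda_0u,\qquad\dot p_2=-p_1+2\beta(\theta)p_2,\qquad\dot p_1=(2\beta'(\theta)\omega+c\cos\theta)p_2.$$
Thus $p_1=\lambda_0(\dot u-2\beta(\theta)u)$. All multipliers are multiples of $\lambda_0$, which is therefore invertible. When $p_1$ is eliminated, the terms containing $\beta'$ cancel, and the optimal torque satisfies
$$\ddot u-2\beta(\theta)\dot u+c\cos\theta\;u=0.$$
This holds at every generalized time, including those at which the interface is crossed.

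### 4.2. Navigation through a layered medium

Consider the minimum time problem between two points of $\widetilde{\mathbb R}^2$ for
$$\dot q=v(q_2)u+(w(q_2),0),\qquad u\in K=[S^1].$$
The speed $v$ and the current $w$ are GSF on $\widetilde{\mathbb R}$, for instance embedded step functions, with $v-|w|\ge c$ for some $c>0$. The control set has empty interior.

Let $(q,u)$ be a minimizer, and apply Cor. 10 with $\psi_0=b-a$. The component $p_1$ is constant and $\mathcal H=-\lambda_0$. The minimum condition gives $p=-|p|u$, so that $\lambda_0=|p|(v+wu_1)$. Hence $|p|\le\lambda_0/c$, and $\lambda_0$ is invertible. It follows that
$$\frac{u_1}{v(q_2)+w(q_2)u_1}=-\frac{p_1}{\lambda_0}$$
is constant, also inside the interfaces. For $w=0$ this is Snell's law; compare the Lagrangian treatment of singular optics in [2].

### 4.3. Limits of the maximum principle

In the first two examples, $\varphi=0$, $\psi_0=0$, the initial state is fixed and the final state is free. Conditions (ii) and (iii) of Thm. 8 then force $p=0$ and $\lambda_0=1$.

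**Example 14 (weak minimality is not enough).** Let $K=[-2,2]$ and $L=u^2-u^3$. The control $u=0$ is a weak local minimizer, but the minimum condition fails at $k=2$.

**Example 15 (connectedness is needed).** Let $K$ be generated by the real set $[-2,-1]\cup[1,2]$, and let $L=t\vartheta(u)$ on $[-1,1]$. For every control and small $\varepsilon$, the function $\vartheta(u_\varepsilon)$ is identically $0$ or identically $1$. All controls therefore have cost zero, and $u=2$ is a global minimizer. The minimum condition fails at $t=1$, $k=-2$.

**Example 16 ($D$ cannot always be the whole path component).** Partition $(0,1]$ into sets $S_1,S_2,\dots$, each accumulating at $0$. Put $\sigma_\varepsilon:=\rho_\varepsilon^i$ for $\varepsilon\in S_i$, and
$$K_\varepsilon:=(\sigma_\varepsilon\mathbb Z\cap[-1,0])\cup[0,\sigma_\varepsilon].$$
Minimize $-\int_0^1u^2$ subject to $\dot q=u^3$ and $q(0)=q(1)=0$.

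Let $u$ be an admissible control, and let $z_\varepsilon$ be the negligible net $\max_td(u_\varepsilon(t),K_\varepsilon)$. If $\sigma_\varepsilon\le2z_\varepsilon$, then $u_\varepsilon\le3z_\varepsilon$. Otherwise $u_\varepsilon$ omits the value $-\sigma_\varepsilon/2$, so either $u_\varepsilon<0$ everywhere or $u_\varepsilon\ge-z_\varepsilon$ everywhere. In all cases $\int|u|^3=|\int u^3|=0$, and the cost is zero by Hölder's inequality. Hence $(0,0)$ is a global minimizer.

Suppose that the conclusions of Thm. 8 held with $D=C(K,0)$. Then $p$ would be constant, and
$$\lambda_0+3|p|=1,\qquad k^2(pk-\lambda_0)\ge0\quad\forall k\in C(K,0).$$
Choose a representative $\lambda_{0\varepsilon}\ge0$. The point equal to $\sigma_\varepsilon$ on $S_i$ and to $0$ elsewhere is joined to $0$ by a segment in $K$. Testing with it gives $p_\varepsilon\sigma_\varepsilon\ge\lambda_{0\varepsilon}$ on $S_i$, up to a negligible net. Therefore $p_\varepsilon\to1/3$ along each $S_i$.

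Choose $\varepsilon_i\in S_i$ with $\varepsilon_i<1/i$ and $p_{\varepsilon_i}\ge1/4$. Let $k$ equal $-1$ on $\{\varepsilon_i:i\ge1\}$ and $0$ elsewhere. The net $\sigma_\varepsilon$ is negligible along this sequence, so the segment from $0$ to $k$ lies in $K$. But $k^2(pk-\lambda_0)\le-1/4$ along the sequence, which is a contradiction.

**Example 17 (the costate need not be a GSF).** On $[-1,1]$, minimize $q(-1)$ subject to $\dot q=0$ and $-q-t^2\le0$. The minimizer is $q=0$. Conditions (i)–(iii) of Thm. 8 force
$$p(-1)=-\lambda_0,\qquad p(1)=0,\qquad\int|\dot p-\mu|=0,\qquad\int t^2\mu=0,\qquad\lambda_0=1/3.$$
Thus $p=-1/3$ for $t<0$ and $p=0$ for $t>0$. The costate is not sharply continuous at $0$.

## 5. Conclusions

For GSF, first order necessary conditions do not depend on the well-posedness of the state equation. Moderateness of the data in a tube around the optimal trajectory is enough for the Fritz John form of the maximum principle, with endpoint and state constraints. Growth enters only in the question of normality, and Thm. 12 identifies the exact condition for free endpoint problems.

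The restrictions on the set $D$ come from the smoothness of the controls, and they disappear for path connected internal control sets. We have not addressed the existence of minimizers, mixed state-control constraints, or the classical degeneracy that can occur when a prescribed endpoint lies on the boundary of a state constraint.
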